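\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CMAP}{\texttt{CMA Patient}}
\newcommand{\CMAL}{\texttt{CMA Light}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{CMA Patient: a loss-controlled Minibatch Algorithm whose iterates converge on nonsmooth nonconvex finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a ReLU network amounts to minimizing a finite sum of functions that are neither convex nor differentiable. A common way to set the stepsize is to add up the batch losses of each epoch and to cut the stepsize when this running loss has not improved for a number of epochs, called the patience. We prove that a rule of this kind, which never evaluates the objective, makes the whole sequence of iterates converge to a critical point on every coercive definable finite sum, from every starting point and for every order of the batches. The patience must be unbounded, and may grow arbitrarily slowly. With one fixed patience sequence, convergence is linear on all coercive piecewise affine sums, convex or not, and at sharp minimizers. No problem constant is needed, and no stepsize sequence fixed in advance has this property. With another patience sequence the rate is polynomial on all coercive subanalytic sums. The proofs rest on a descent inequality for blocks of epochs that holds at every scale and in every o-minimal structure.
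\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with the unconstrained problem
\begin{equation}\label{eq:problem}
 \min_{w\in\R^n} f(w)=\sum_{i=1}^P f_i(w),
\end{equation}
where the $f_i$ are locally Lipschitz, but need not be convex or differentiable. In supervised learning $f_i$ is the loss on the $i$-th batch. Nonsmoothness comes from ReLU activations, max-pooling, or hinge and absolute losses. Mini-batch methods such as Incremental Gradient and Random Reshuffling visit the $P$ components once per epoch, and their behaviour depends on how the stepsize is decreased.

The Controlled Minibatch Algorithm (CMA) of Seccia, Coppola, Liuzzi and Palagi \cite{cma} takes this decision with a watchdog test on $f$, supported by a linesearch. Coppola, Liuzzi and Palagi \cite{cmalight} proposed \CMAL, which applies the test to the \emph{running loss}, the sum of the batch losses met during the epoch. This number is available for free. Both \CMAL\ and its successor \cite{fcma} still evaluate $f$ inside the linesearch. Their analysis aims at one stationary limit point and requires Lipschitz gradients, so it excludes the ReLU network on which \CMAL\ is tested in \cite{cmalight}. On a nonsmooth problem an epoch may increase $f$ however small the stepsize is, and a failed test no longer indicates that a critical point is near.

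The theory of nonsmooth nonconvex training has been developed for stepsizes fixed in advance, and for functions definable in an o-minimal structure. Under conditions that include boundedness of the iterates, limit points are critical for the stochastic subgradient method \cite{ddkl}, for backpropagation \cite{bp}, and for sampling without replacement \cite{pauwels}. Stability under constant stepsizes is studied in \cite{joszlai}. Convergence of the whole sequence is classical for descent methods \cite{abs} and is known for Random Reshuffling on smooth sums \cite{lmq}, but it is much harder for subgradient steps. Lai and Song \cite{laisong} proved it for bounded runs of the full-batch method with stepsizes of order $1/k$, in polynomially bounded structures. Chzhen and Schechtman \cite{cs} obtained rates for a stationarity measure on semialgebraic functions. Kong \cite{kong} gave a piecewise affine example on which independently sampled mini-batch iterates do not converge.

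Linear rates for subgradient steps are known on sharp problems that are convex \cite{goffin,nb}, and near the solutions of sharp weakly convex problems \cite{ddmp,lzsl}. These results use the optimal value, or a geometric stepsize tuned to the constants of the problem. Restart schemes remove this knowledge in the convex case \cite{rg}.

Our aim is to find out whether the running loss alone can steer a mini-batch method on the losses that are trained in practice. We keep the watchdog test of \cite{cmalight} and replace the linesearch with \emph{patience}: after $j$ cuts, the stepsize is cut again only when the test has failed $m_j$ times in a row. The resulting method, \CMAP, is a version of the reduce-on-plateau schedulers of deep learning libraries. For coercive definable sums, and under a growth restriction that every subexponential $\{m_j\}$ meets, we prove the following.
\begin{itemize}
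\item If $\{m_j\}$ is unbounded, the whole sequence of iterates converges to a critical point (Proposition~\ref{prop:main}). The statement is deterministic, and boundedness of the iterates is not assumed.
\item If $\{m_j\}$ is bounded, the method fails on a convex piecewise affine function of two variables (Proposition~\ref{prop:bounded}).
\item With the patience sequence $1,2,1,3,1,2,1,4,\dots$, convergence is linear from every starting point on every piecewise affine sum. It is also linear whenever the limit is a sharp minimizer (Proposition~\ref{prop:linear}).
\item With a slowly geometric patience, the iterates converge at a polynomial rate on every subanalytic sum, which includes deep ReLU networks with weight decay (Proposition~\ref{prop:poly}).
\end{itemize}
We know of no earlier convergence result for a plateau rule on nonsmooth nonconvex sums. Nor do we know of a mini-batch method that converges linearly on all coercive piecewise affine sums.

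The main tool is a substitute for the descent lemma. Any $N$ epochs with stepsize $\zeta$ that stay in a given ball satisfy
\[
 f(w^N)\le f(w^0)-\frac{\|w^N-w^0\|^2}{N\zeta}+C\zeta N^{1-1/(3n+1)},
\]
with $C$ independent of $N$ and $\zeta$ (Proposition~\ref{prop:descent}). Hence the number of epochs needed to observe descent does not grow as $\zeta\to0$, and this is why an arbitrarily slow patience is enough. Following a discrete trajectory along strata of different dimensions is an idea of \cite{laisong,cs}, where Lipschitz stratifications are used. We work with a weaker H\"older condition, which we show to be available in every o-minimal structure.

Section~\ref{sec:background} states the assumptions and proves two inequalities on definable sums. Section~\ref{sec:convergence} defines the algorithm and proves convergence. Section~\ref{sec:rates} gives the rates, and Section~\ref{sec:conclusions} discusses what remains open.

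\section{Initial assumptions and background}\label{sec:background}

Following Bolte and Pauwels \cite{bp}, a \emph{conservative field} for a locally Lipschitz function $f_i$ is a locally bounded set-valued map $D_i$, with closed graph and nonempty values, such that every absolutely continuous curve $z$ satisfies
\begin{equation}\label{eq:chain}
 \frac{d}{dt}f_i(z(t))=g^T\dot z(t)\quad\text{for all }g\in D_i(z(t)),\ \text{for almost every }t.
\end{equation}
The Clarke subdifferential of a definable locally Lipschitz function is such a field. The output of backpropagation through definable locally Lipschitz blocks belongs to a definable conservative field \cite{bp}. Taking convex hulls preserves these properties.

\begin{assumption}\label{ass:coercive}
The function $f$ is coercive.
\end{assumption}

\begin{assumption}\label{ass:tame}
Each $f_i$ is locally Lipschitz and has a conservative field $D_i$ with convex values. The restrictions of all $f_i$ and $D_i$ to closed balls are definable in one o-minimal expansion of the real field.
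\end{assumption}

A point $w$ is \emph{critical} if $0\in\sum_iD_i(w)$, as in \cite{bp,pauwels}. If the $f_i$ are Clarke regular and $D_i=\partial f_i$, this is the condition $0\in\partial f(w)$. Networks built from affine layers, ReLU, max-pooling, sigmoids and the usual losses satisfy Assumption~\ref{ass:tame} in the structure of globally subanalytic sets. Weight decay gives Assumption~\ref{ass:coercive}. Unlike \cite{cmalight}, we do not require each component to be coercive.

We use the following standard facts \cite{vdd,vdm}.
\begin{enumerate}
\item[(O1)] Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
\item[(O2)] After removing finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $\mathcal C^1$, monotone and of constant sign ($+$, $-$ or $0$). The number of intervals is bounded over a definable family.
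\item[(O3)] Finitely many definable functions on an open set $U\subseteq\R^d$ are $\mathcal C^1$ and of constant sign on each of finitely many disjoint open definable sets, which cover $U$ up to a set of dimension less than $d$. A definable subset of $\R^d$ with empty interior has dimension less than $d$. Every nonempty definable $M$ has $\dim(\overline M\setminus M)<\dim M$.
\item[(O4)] Up to a set of dimension less than $d$, a definable set in $\R^n$ of dimension at most $d$ is a finite disjoint union of graphs $\xi(U)$. Here $U\subseteq\R^d$ is open, $\xi$ is a definable $\mathcal C^1$ right inverse of a coordinate projection, and $\|\xi'\|\le\kappa$ with $\kappa$ depending only on $n$.
\end{enumerate}
To obtain (O4), sort the smooth points of dimension $d$ by the coordinate projection that has the largest absolute determinant on the tangent space. This determinant is at least $\binom nd^{-1/2}$. Then apply $\mathcal C^1$ cell decomposition to each part, with the chosen coordinates first.

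Algorithm~\ref{alg:inner} is the epoch of \cite{cmalight}, with gradients replaced by elements of the fields. The permutation and the elements $g_p$ may be chosen in any way at each call.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State {\bf Input}: $w$, $\zeta$
\State Set $\widetilde w_0=w$ and choose a permutation $(i_1,\dots,i_P)$ of $\{1,\dots,P\}$
\For{$p=1,\dots,P$}
 \State Compute $f_{i_p}(\widetilde w_{p-1})$ and some $g_p\in D_{i_p}(\widetilde w_{p-1})$
 \State $\widetilde w_p=\widetilde w_{p-1}-\zeta g_p$
\EndFor
\State {\bf Output}: $\widetilde w=\widetilde w_P$ and $\tilde f=\sum_{p=1}^Pf_{i_p}(\widetilde w_{p-1})$
\end{algorithmic}
\caption{\texttt{Inner\_Cycle}}\label{alg:inner}
\end{algorithm}

For the rest of this section fix a closed ball $K$. Let $G_i>0$ bound the norms of the elements of $D_i$ on $K$, and let $G=\max\{1,\sum_iG_i\}$. By \eqref{eq:chain}, $f_i$ is $G_i$-Lipschitz on $K$. For $w\in K$ and $r\ge0$ define
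\[
 D^r(w)=\sum_{i=1}^P\conv\bigcup\{D_i(z):z\in K,\ \|z-w\|\le r\}.
\]
This is a componentwise version of Goldstein's subdifferential \cite{goldstein}. Its elements have norm at most $G$. By Carath\'eodory's theorem, the set $\{(r,w,g):g\in D^r(w)\}$ is closed and definable, and $D^0(w)=\sum_iD_i(w)$.

An epoch \emph{stays in $K$} if all its points $\widetilde w_p$ belong to $K$. This holds whenever $K$ contains the ball of radius $G\zeta$ around $w$. Such an epoch satisfies
\begin{equation}\label{eq:epoch}
 \|\widetilde w_p-w\|\le G\zeta,\qquad |\tilde f-f(w)|\le G^2\zeta .
\end{equation}
Each component is visited once per epoch. Thus, if $N$ consecutive epochs with stepsize $\zeta$ stay in $K$ and lead from $w$ to $w'$, then
\begin{equation}\label{eq:average}
 \frac{w-w'}{N\zeta}\in D^{GN\zeta}(w).
\end{equation}

\subsection{A descent inequality for blocks of epochs}

Along a definable manifold, the tangential part of $D_i$ coincides with the derivative of $f_i$ at generic points \cite{bp}. We need to know how large the discrepancy can be when the field is evaluated off the manifold.

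\begin{lemma}\label{lem:holder}
Let $U\subset\R^d$, $d\ge1$, be bounded and open. Let $\xi:U\to K$ be definable, with $\xi$ and all $f_i\circ\xi$ of class $\mathcal C^1$ and $\|\xi'\|\le\kappa$. There are a constant $C$ and finitely many disjoint open definable sets $V\subseteq U$, covering $U$ up to a set of dimension less than $d$, such that
\begin{equation}\label{eq:holder}
 \big|\partial_l(f_i\circ\xi)(u)-g^T\partial_l\xi(u)\big|\le C\left(\frac{\|z-\xi(u)\|}{\dist(u,\partial V)}\right)^{1/2}
\end{equation}
for all $i$ and $l$, all $u\in V$, all $z\in K$ and all $g\in D_i(z)$.
\end{lemma}

\begin{proof}
Fix $i$ and $l$. Let $\Psi(u)\in[0,\infty]$ be the infimum of the numbers $\Lambda>0$ such that the left side of \eqref{eq:holder} is at most $\Lambda\|z-\xi(u)\|^{1/2}$ for all $z\in K$ and $g\in D_i(z)$. We claim that there is a constant $C'$ such that
\begin{equation}\label{eq:short}
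 \text{any segment in $U$ parallel to the $l$-th axis on which $\Psi>\Lambda>0$ has length at most $C'/\Lambda^2$.}
\end{equation}

By (O1), on the set $\{(u,\Lambda):\Psi(u)>\Lambda>0\}$ there are definable maps $z\in K$ and $g\in D_i(z)$ with
\begin{equation}\label{eq:witness}
 \Lambda\|z-\xi\|^{1/2}<\big|\partial_l(f_i\circ\xi)-g^T\partial_l\xi\big|\le2G\kappa .
\end{equation}
Set $\delta=(z-\xi,\ f_i(z)-f_i(\xi))\in\R^{n+1}$. Each coordinate satisfies
\begin{equation}\label{eq:delta}
 |\delta_a|\le G\|z-\xi\|\le4G^3\kappa^2/\Lambda^2 .
\end{equation}
Restrict these maps to a segment as in \eqref{eq:short}, parametrized by $u_l$. By (O2) the segment splits into at most $\nu$ intervals on which each $\delta_a$ is $\mathcal C^1$, monotone and of constant sign. The number $\nu$ depends neither on the segment nor on $\Lambda$. On one such interval $I$, the chain rule \eqref{eq:chain} along $z$ gives, almost everywhere,
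\[
 \partial_l(f_i\circ\xi)-g^T\partial_l\xi=g^T(\dot\delta_1,\dots,\dot\delta_n)-\dot\delta_{n+1}.
\]
Hence $\Lambda\|z-\xi\|^{1/2}<G\sum_a|\dot\delta_a|$ by \eqref{eq:witness}. In particular some $\delta_a$ does not vanish on $I$, so that $z\ne\xi$ on $I$. Using the first inequality in \eqref{eq:delta}, and summing only over the nonvanishing coordinates, we get
\[
 \Lambda\le G^{3/2}\sum_a\frac{|\dot\delta_a|}{|\delta_a|^{1/2}}
 =2G^{3/2}\sum_a\Big|\frac{d}{du_l}|\delta_a|^{1/2}\Big| .
\]
Each $|\delta_a|^{1/2}$ is monotone on $I$ and at most $2G^{3/2}\kappa/\Lambda$. Integration gives $\Lambda|I|\le4(n+1)G^3\kappa/\Lambda$. Adding over the $\nu$ intervals proves \eqref{eq:short}.

By \eqref{eq:short} the set $\{\Psi=\infty\}$ has empty interior. Applying (O3) twice, we find sets $V$ on which, for every pair $(i,l)$, the function $\Psi$ is finite and $\mathcal C^1$, and $\partial_l\Psi$ has constant sign. Let $u\in V$. Two segments of length $\dist(u,\partial V)$ leave $u$ parallel to the $l$-th axis, and on one of them $\Psi\ge\Psi(u)$. Then \eqref{eq:short} gives $\Psi(u)^2\dist(u,\partial V)\le C'$, which is \eqref{eq:holder}.
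\end{proof}

We now apply this estimate in all dimensions. We use the convention $\dist(x,\emptyset)=\infty$.

\begin{lemma}\label{lem:strata}
There are compact sets $K=X_n\supseteq\dots\supseteq X_0\supseteq X_{-1}=\emptyset$, a finite partition of each $X_d\setminus X_{d-1}$ into \emph{pieces}, and a constant $C$ with the following property. If $x,x'$ lie in the same piece of $X_d\setminus X_{d-1}$, $\|x'-x\|\le r$ and $g\in D^r(x)$, then
\begin{equation}\label{eq:strata}
 |f(x')-f(x)-g^T(x'-x)|\le C\,r\left(\frac{r}{\dist(x,X_{d-1})}\right)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $X_d$ is compact and definable, with $\dim X_d\le d$ and $d\ge1$. By (O4), (O3) and Lemma~\ref{lem:holder}, $X_d$ is the union of a set of dimension less than $d$ and of finitely many disjoint graphs $\xi(V)$ on which \eqref{eq:holder} holds. Let $X_{d-1}$ be the closure of the union of this lower-dimensional set and of all the sets $\overline{\xi(V)}\setminus\xi(V)$. It is a compact definable subset of $X_d$ of dimension less than $d$. The pieces are the sets $\xi(V)\setminus X_{d-1}$. The set $X_0$ is finite. Its pieces are its points, for which \eqref{eq:strata} is trivial.

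Let $d\ge1$, let $x=\xi(u)$ and $x'=\xi(u')$ with $u,u'\in V$, and let $\rho=\dist(x,X_{d-1})$. Along the segment from $u$ to a nearest point of $\partial V$, the map $\xi$ is $\kappa$-Lipschitz and tends to a point of $\overline{\xi(V)}\setminus\xi(V)$. Thus $\dist(u,\partial V)\ge\rho/\kappa$.

If $r>\rho/(2\kappa)$, then \eqref{eq:strata} holds because its left side is at most $2Gr$. Otherwise, since $\|u'-u\|\le r$, the segment $[u,u']$ lies in $V$ at distance at least $\rho/(2\kappa)$ from $\partial V$. Take $z\in K$ with $\|z-x\|\le r$, and $g_i\in D_i(z)$. On the segment we have $\|z-\xi\|\le(1+\kappa)r$. Integrating \eqref{eq:holder} along it gives \eqref{eq:strata} with $f_i,g_i$ in place of $f,g$. It remains to take convex combinations and to add over $i$.
\end{proof}

A trajectory may approach and leave a piece very many times. The next proof looks only at the first and the last visit. By \eqref{eq:average} the mean direction between the two is an admissible $g$ in \eqref{eq:strata}, whatever happens in between.

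\begin{proposition}\label{prop:descent}
Let Assumption~\ref{ass:tame} hold and let $\beta=1/(3n+1)$. There is a constant $C_0$ such that, for all $\zeta>0$ and $N\ge1$, any $N$ consecutive epochs with stepsize $\zeta$ that stay in $K$ and lead from $w^0$ to $w^N$ satisfy
\begin{equation}\label{eq:descent}
 f(w^N)\le f(w^0)-\frac{\|w^N-w^0\|^2}{N\zeta}+C_0\,\zeta N^{1-\beta}.
\end{equation}
\end{proposition}

\begin{proof}
Let $w^k$ be the point reached after $k$ epochs. Set $E(a,a)=0$ and, for $a<b$,
\[
 E(a,b)=f(w^b)-f(w^a)+\frac{\|w^b-w^a\|^2}{(b-a)\zeta}.
\]
By the Cauchy--Schwarz inequality and by \eqref{eq:epoch},
\begin{equation}\label{eq:subadd}
 E(a,c)\le E(a,b)+E(b,c)\quad(a\le b\le c),\qquad E(a,b)\le2G^2(b-a)\zeta .
\end{equation}
If $N^\beta<2$, the second inequality gives \eqref{eq:descent}. Otherwise let $q=\lfloor N^\beta\rfloor\ge2$ and
\[
 N_d=q^{3(n-d)+1},\qquad r_d=q^{3(n-d)}\zeta .
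\]
Note that $r_d=N_d\zeta/q$ and $r_{d-1}=q^2N_d\zeta$. In this proof the constants in $O(\cdot)$ depend only on $G$ and on the objects of Lemma~\ref{lem:strata}. We show, by induction on $d=n,n-1,\dots,0$, that
\begin{equation}\label{eq:claim}
 \dist(w^k,X_{d-1})>r_{d-1}\ \text{ for } a\le k\le b
 \quad\Longrightarrow\quad E(a,b)\le O\big((b-a+N_d)\zeta/q\big).
\end{equation}
By \eqref{eq:subadd} it is enough to prove $E(a,b)\le O(r_d)$ when $b-a\le N_d$.

Call $k\in[a,b]$ \emph{near} if some $x^k\in X_d$ satisfies $\|x^k-w^k\|\le r_d$, and fix such a point. Then $\dist(x^k,X_{d-1})\ge r_{d-1}/2$, so $x^k$ belongs to a piece of $X_d\setminus X_{d-1}$. Let $a_1$ be the first near index, and $b_1$ the last near index with the same piece. Let $a_2$ be the first near index after $b_1$, let $b_2$ be the last one with the same piece as $a_2$, and so on. No piece is used twice, so there are $O(1)$ intervals $[a_s,b_s]$.

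Suppose that $a_s<b_s$, and set $g=(w^{a_s}-w^{b_s})/((b_s-a_s)\zeta)$ and $r=2GN_d\zeta$. Since $GN_d\zeta+2r_d\le r$, relations \eqref{eq:epoch} and \eqref{eq:average} give $\|x^{b_s}-x^{a_s}\|\le r$ and $g\in D^r(x^{a_s})$. By Lemma~\ref{lem:strata},
\begin{align*}
 E(a_s,b_s)&=f(w^{b_s})-f(w^{a_s})-g^T(w^{b_s}-w^{a_s})\\
 &\le f(x^{b_s})-f(x^{a_s})-g^T(x^{b_s}-x^{a_s})+4Gr_d\\
 &\le Cr\,(2r/r_{d-1})^{1/2}+4Gr_d=O(r_d).
\end{align*}

The indices outside the intervals $[a_s,b_s]$ are not near, and they form $O(1)$ runs of consecutive integers. For $d=n$ there are no such indices, because $X_n=K$. For $d<n$, statement \eqref{eq:claim} for $d+1$ applies to each run and bounds its $E$ by $O((N_d+N_{d+1})\zeta/q)=O(r_d)$. Intervals and runs are joined by $O(1)$ single epochs, each with $E\le2G^2\zeta\le2G^2r_d$. Subadditivity now gives $E(a,b)\le O(r_d)$, which proves \eqref{eq:claim}.

For $d=0$ the hypothesis of \eqref{eq:claim} always holds, and $N_0\le N$. Hence $E(0,N)\le O(N\zeta/q)$, and $q\ge N^\beta/2$ concludes the proof.
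\end{proof}

\subsection{A Kurdyka--\L ojasiewicz inequality for mean directions}

The nonsmooth Kurdyka--\L ojasiewicz inequality \cite{bdls} bounds the subgradients at one point from below. The direction \eqref{eq:average} mixes vectors computed at different points, and these may cancel. Adapting Kurdyka's argument \cite{kurdyka}, we show that the inequality survives up to a radius proportional to the gap in function value.

\begin{proposition}\label{prop:kl}
Let Assumption~\ref{ass:tame} hold, let $Q\subseteq K$ be a closed ball, $f^*\in\R$ and $\lambda=1/(8G)$. There are $t_0>0$ and a positive, nonincreasing, definable and integrable function $\psi$ on $(0,t_0]$ such that
\begin{equation}\label{eq:kl}
 \psi(t)\|g\|\ge1\quad\text{whenever } w\in Q,\ \ t=f(w)-f^*\in(0,t_0],\ \ g\in D^{\lambda t}(w).
\end{equation}
If $f(w)\ge f^*+c\|w-w^*\|$ on $Q$ for some $w^*$ and $c>0$, then $\psi$ can be taken constant.
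\end{proposition}

\begin{proof}
The set $\{w\in Q:f(w)=f^*+t\}$ is either empty for all small $t>0$, and then there is nothing to prove, or nonempty for all small $t>0$. In the second case, by compactness, some pair $(x(t),g(t))$ minimizes $\|g\|$ among the pairs $(w,g)$ allowed in \eqref{eq:kl}. By Carath\'eodory's theorem,
\[
 g(t)=\sum_{i=1}^P\sum_{a=0}^n\omega_{ia}(t)g_{ia}(t),\qquad g_{ia}(t)\in D_i(z_{ia}(t)),\qquad\|z_{ia}(t)-x(t)\|\le\lambda t,
\]
where $z_{ia}\in K$, $\omega_{ia}\ge0$ and $\sum_a\omega_{ia}=1$. By (O1) and (O2) we may take all these maps definable. They are then $\mathcal C^1$ for small $t$, and so are $f_i\circ x$ and $f_i\circ z_{ia}$.

If a definable map satisfies $\|\delta(t)\|\le bt$ with $b>0$, then $\|\dot\delta(t)\|\le2b$ for small $t$. Indeed, each coordinate of $\dot\delta$ has a limit in $[-\infty,\infty]$ by (O2), and by l'H\^opital's rule this is also the limit of the same coordinate of $\delta(t)/t$. We apply this remark to $z_{ia}-x$ and to $f_i(z_{ia})-f_i(x)$. With \eqref{eq:chain} it gives, for almost all small $t$,
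\[
 g_{ia}^T\dot x=\frac{d}{dt}f_i(z_{ia})-g_{ia}^T(\dot z_{ia}-\dot x)\ge\frac{d}{dt}f_i(x)-4G_i\lambda .
\]
Multiply by $\omega_{ia}$ and add. Since $f(x(t))=f^*+t$, we obtain $g^T\dot x\ge1-4G\lambda=1/2$. By continuity, $2\|\dot x(t)\|\,\|g(t)\|\ge1$ for all small $t$.

The coordinates of $x$ are bounded and monotone near $0$, so $\|\dot x\|$ is integrable there. If it is bounded near $0$, take for $\psi$ a constant upper bound of $2\|\dot x\|$. Otherwise it is nonincreasing near $0$ by (O2), and we take $\psi=2\|\dot x\|$. Under the growth condition we have $\|x(t)-w^*\|\le t/c$, so $\dot x$ is bounded by the remark above.
\end{proof}

\section{Convergence properties of \CMAP}\label{sec:convergence}

The method is given in Algorithm~\ref{alg:main}. The epochs performed with stepsize $\zeta_j=\theta^j\zeta_0$ form \emph{stage} $j$. An epoch is \emph{successful} if it passes the test at Step~\ref{step:test}, which is the sufficient decrease test of \cite{cmalight}. The record $\phi$ is cleared at each cut, because the error in \eqref{eq:epoch} depends on the stepsize. Thus the first epoch of a stage is always successful.

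Step~\ref{step:reset} is the expanding truncation used in stochastic approximation \cite{chen}. It protects against an initial stepsize that is too large, and it will be executed finitely many times. After that, the iterates are those of the plain mini-batch method with a piecewise constant stepsize.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Choose $w^0\in\R^n$, $\zeta_0>0$, $\theta\in(0,1)$, $\gamma>0$, $R>0$ and positive integers $\{m_j\}$
\State Set $j=0$ and $\phi=+\infty$
\For{$k=0,1,\dots$}
 \State Compute $(w^{k+1},\tilde f^k)=\texttt{Inner\_Cycle}(w^k,\zeta_j)$, where $\zeta_j=\theta^j\zeta_0$
 \If{$\tilde f^k\le\phi-\gamma\zeta_j$}\label{step:test}
  \State Set $\phi=\tilde f^k$ and $\mathit{wait}=0$
 \Else
  \State Set $\mathit{wait}=\mathit{wait}+1$
 \EndIf
 \If{$\|w^{k+1}-w^0\|>R$}
  \State Set $w^{k+1}=w^0$, $R=2R$, $j=j+1$, $\phi=+\infty$\label{step:reset}\Comment{reset}
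 \ElsIf{$\mathit{wait}=m_j$}
  \State Set $j=j+1$, $\phi=+\infty$\Comment{plateau}
 \EndIf
\EndFor
\end{algorithmic}
\caption{\CMAP}\label{alg:main}
\end{algorithm}

\begin{assumption}\label{ass:patience}
There is $\alpha\in(0,1/(3n+2))$ such that $m_j=O(\theta^{-\alpha j})$.
\end{assumption}

Any sequence with $\log m_j=o(j)$ satisfies this assumption in every dimension. Assumptions~\ref{ass:coercive}--\ref{ass:patience} are in force from now on.

Let $\bar w_j$ be the starting point of stage $j$. When the stage is clear from the context, we write $\zeta=\zeta_j$ and $m=m_j$, number its epochs $0,1,\dots$, and call $v^a$ the point reached after $a$ of them. Thus epoch $a$ starts at $v^a$, and $v^0=\bar w_j$. If the stage ends on a plateau and $T=T_j$ is its last successful epoch, then $\bar w_{j+1}=v^{T+m+1}$.

\begin{lemma}\label{lem:stage}
Suppose that the epochs involved stay in a closed ball with constant $G$. If $a\le b$ are successful epochs of stage $j$, then
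\begin{equation}\label{eq:success}
 f(v^b)\le f(v^a)+2G^2\zeta-\gamma\zeta(b-a)/m .
\end{equation}
If the stage ends on a plateau, then
\begin{align}
 f(v^{T+N})&\ge f(v^T)-(2G^2+\gamma)\zeta\qquad(1\le N\le m),\label{eq:failure}\\
 f(\bar w_{j+1})&\le f(v^T)+2G^2m\zeta .\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Consecutive successful epochs are at most $m$ apart, so there are at least $(b-a)/m$ of them in $(a,b]$. Each lowers the record by at least $\gamma\zeta$, and \eqref{eq:epoch} gives \eqref{eq:success}. Epoch $T+N$ fails against the record set by epoch $T$, and \eqref{eq:epoch} gives \eqref{eq:failure}. Finally $\|\bar w_{j+1}-v^T\|\le G(m+1)\zeta\le2Gm\zeta$, which gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:limited}
Every stage is finite, and there are finitely many resets. In particular $\{w^k\}$ is bounded.
\end{lemma}

\begin{proof}
Within a stage, all epochs start within distance $R$ of $w^0$. The fields are locally bounded, so the inner points are bounded and the running losses are bounded below. The stage therefore has finitely many successful epochs, and it ends.

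The set $S=\{w:f(w)\le f(w^0)+1\}$ is compact. Let $K$ be a closed ball containing all points within distance $1$ of $S$, and let $G$ be its constant. Suppose that there are infinitely many resets. Then some stage $j$ starts at $w^0$, with $K$ contained in the ball of radius $R$ around $w^0$, and with $4G^2\sum_{l\ge j}m_l\zeta_l\le1$.

We show by induction that all successful epochs from then on start in $S$. Suppose that this is true up to some successful epoch of stage $l\ge j$. Since $G(m_l+1)\zeta_l\le1$, that epoch and the next $m_l$ epochs stay in $K$, and they cause no reset. The next successful epoch is either one of them or the first epoch of stage $l+1$. By \eqref{eq:success} with $a=0$, and by \eqref{eq:tail}, the value of $f$ at its starting point is at most $f(\bar w_l)+4G^2m_l\zeta_l$. The same bound holds across each of the stages $j,\dots,l-1$, so this value is at most $f(w^0)+1$. The induction is complete. It shows that no further reset occurs, which is a contradiction.
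\end{proof}

From now on $K$ is the closed ball around $w^0$ of radius $R+1$, where $R$ has its final value. We consider only \emph{late} stages, that is, stages with $j$ sufficiently large. They end on a plateau, and their epochs stay in $K$. Constants may depend on the run, but not on $j$ or $k$. Set
\[
 e_j=4G^2\sum_{l\ge j}m_l\zeta_l=O(\theta^{(1-\alpha)j}).
\]
By \eqref{eq:success} with $b=T$, and by \eqref{eq:tail}, each successful epoch $a$ of stage $j$ satisfies
\begin{equation}\label{eq:merit}
 f(\bar w_{j+1})+e_{j+1}\le f(v^a)+e_j-\gamma\zeta(T-a)/m .
\end{equation}
Taking $a=0$, we see that $f(\bar w_j)+e_j$ is nonincreasing. Call its limit $f^*$ and define
\[
 H_j=f(\bar w_j)+e_j-f^*,\qquad h(a)=f(v^a)+e_j-f^* .
\]
Then $H_j\downarrow0$ and $h(0)=H_j$. For each successful epoch $a$, inequality \eqref{eq:merit} gives
\begin{equation}\label{eq:remaining}
 h(a)\ge H_{j+1},\qquad T-a\le\frac{m\,h(a)}{\gamma\zeta}.
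\end{equation}

The next lemma does the work that the linesearch does in \cite{cma,cmalight}. It shows that a long plateau certifies approximate criticality.

\begin{lemma}\label{lem:plateau}
Let $y_j=v^{T_j}$. There is a constant $C_1$ such that, in every late stage $j$ and for every integer $1\le N\le m_j$, some $g\in D^{GN\zeta_j}(y_j)$ satisfies $\|g\|\le C_1N^{-\beta/2}$.
\end{lemma}

\begin{proof}
Take $g=(v^T-v^{T+N})/(N\zeta)$, which lies in the stated set by \eqref{eq:average}. Proposition~\ref{prop:descent} and \eqref{eq:failure} give
\[
 N\zeta\|g\|^2\le(2G^2+\gamma)\zeta+C_0\zeta N^{1-\beta}.
\]
Hence we can take $C_1^2=2G^2+\gamma+C_0$.
\end{proof}

It remains to bound the distance travelled during a stage. A stage continues only while the running loss falls by about $\gamma\zeta/m$ per epoch on average. On long blocks this decrease dominates the error term in \eqref{eq:descent}. Such blocks behave like the steps of a descent method, and the finite length argument of \cite{abs} can be applied to them.

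Let $\psi$ and $t_0$ be given by Proposition~\ref{prop:kl} for $Q=K$ and the value $f^*$ above. Set
\[
 \Phi(h)=2\int_0^h\psi(u/2)\,du,\qquad \sigma=1-(3n+2)\alpha>0.
\]

\begin{lemma}\label{lem:length}
In every late stage $j$, all the points $v^a$, including $\bar w_{j+1}$, satisfy
\[
 \|v^a-\bar w_j\|\le\Phi(H_j)-\Phi(H_{j+1})+O(\theta^{\sigma j}).
\]
\end{lemma}

\begin{proof}
Take $j$ so large that $H_j\le t_0$. Define
\[
 A=\max\{1,\ 4G^2/\gamma,\ (2C_0/\gamma)^{1/\beta}\},\qquad B=\lceil Am^{1/\beta}\rceil,\qquad \tau=e_j+2GB\zeta/\lambda .
\]
We select successful epochs $0=a_0<a_1<\dots<a_S$ as follows. Given $a_s$, we stop if $T-a_s<B$ or $f(v^{a_s})-f^*<\tau$. Otherwise $a_{s+1}$ is the first successful epoch not before $a_s+B$. It exists because $T$ is successful. Since $m\le B$, the length $N=a_{s+1}-a_s$ lies in $[B,2B]$.

Fix $s<S$ and let
\[
 \Delta=h(a_s)-h(a_{s+1}),\qquad t=f(v^{a_s})-f^*,\qquad g=\frac{v^{a_s}-v^{a_{s+1}}}{N\zeta}.
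\]
By \eqref{eq:success} and the choice of $A$,
\[
 \Delta\ge\frac{\gamma\zeta N}{2m}\ge C_0\zeta N^{1-\beta}.
\]
Proposition~\ref{prop:descent} then gives $\|v^{a_{s+1}}-v^{a_s}\|\,\|g\|\le2\Delta$. The values $h(a_s)$ decrease, so $\tau\le t\le H_j\le t_0$. As $GN\zeta\le\lambda t$, relation \eqref{eq:average} shows that $g\in D^{\lambda t}(v^{a_s})$, and \eqref{eq:kl} applies. Moreover $h(a_s)=t+e_j\le2t$, and $\psi$ is nonincreasing. Therefore
\[
 \|v^{a_{s+1}}-v^{a_s}\|\le2\Delta\,\psi(t)\le\Phi(h(a_s))-\Phi(h(a_{s+1})).
\]
By \eqref{eq:remaining}, the sum of these terms over $s<S$ is at most $\Phi(H_j)-\Phi(H_{j+1})$.

Inside a block, the iterates stay within $2GB\zeta$ of its first point. By the stopping rule and \eqref{eq:remaining}, the number of epochs of the stage from $a_S$ onwards is at most
\[
 B+\frac{m(\tau+e_j)}{\gamma\zeta}+m+1 .
\]
Each of them moves the iterate by at most $G\zeta$. These two contributions add up to $O(m(e_j+B\zeta))$. Since $B=O(m^{3n+1})$, Assumption~\ref{ass:patience} shows that this is $O(\theta^{\sigma j})$.
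\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:coercive}--\ref{ass:patience} hold and let $\sup_jm_j=\infty$. For every starting point, every choice of the permutations and every choice of the elements of the fields, the sequence $\{w^k\}$ produced by \CMAP\ converges to a critical point $w^*$.
\end{proposition}

\begin{proof}
The bounds of Lemma~\ref{lem:length} are summable over $j$. Hence $\{w^k\}$ is a Cauchy sequence. Its limit $w^*$ satisfies $f(w^*)=f^*$, and
\begin{equation}\label{eq:distance}
 \|w^k-w^*\|=O\big(\Phi(H_j)+\theta^{\sigma j}\big)\quad\text{when epoch $k$ belongs to stage $j$}.
\end{equation}
Take a subsequence of stages along which $m_j\to\infty$. Lemma~\ref{lem:plateau} with $N=m_j$ provides vectors in $D^{Gm_j\zeta_j}(y_j)$ that tend to $0$. Since $y_j\to w^*$ and $m_j\zeta_j\to0$, closedness gives $0\in D^0(w^*)=\sum_iD_i(w^*)$.
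\end{proof}

Unbounded patience is also necessary. The cause is not the margin $\gamma\zeta_j$ in the test, since the following example also covers $\gamma=0$.

\begin{proposition}\label{prop:bounded}
Let $m_j\le m$ for all $j$, and fix $\zeta_0$, $\theta$, $R$ and $\gamma\ge0$. There are a convex, coercive, piecewise affine function on $\R^2$ and a nonempty open set of starting points for which the iterates of \CMAP\ remain at distance at least $1$ from the only critical point.
\end{proposition}

\begin{proof}
Let $P=1$, $A=2m+2$, $L=\max\{1,\sqrt\gamma\}$ and
\[
 f(x,y)=L\big(\max\{x,-Ax\}+|y|\big),\qquad D_1=\partial f .
\]
At $x=0$ the oracle returns the left derivative in $x$. Here $\tilde f^k=f(w^k)$. Write $s=L\zeta_j$. As long as $y>0$, an epoch subtracts $s$ from $y$. It subtracts $s$ from $x$ if $x>0$, and adds $As$ to $x$ otherwise.

Consider a stage that starts at $v^0=(x_0,y_0)$ with $x_0>0$, and write $v^a=(x_a,y_a)$. Unless a reset intervenes, there is a first index $b\le x_0/s+1$ with $x_b\le0$. The epochs $0,\dots,b-1$ are successful, because $f$ drops by $2Ls\ge\gamma\zeta_j$ from each to the next. Moreover $0<x_{b-1}\le s$ and $x_b>-s$. Hence
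\[
 0<(A-p)s<x_{b+p}\le As\qquad(1\le p\le m+1),
\]
as long as the stage lasts. For $1\le p\le m$ this gives
\[
 x_{b+p}+y_{b+p}>(A-2p-1)s+y_{b-1}\ge x_{b-1}+y_{b-1},
\]
so epoch $b+p$ fails. The stage thus has at most $b+m+1$ epochs, and it lowers $y$ by at most $x_0+(m+2)s$. The next stage starts at $w^0$, or at a point with $0<x\le As$.

Let $w^0=(x^0,y^0)$ with $x^0>0$. By induction, the total decrease of $y$ since the start, or since the latest reset, is at most $x^0+(A+m+2)L\zeta_0/(1-\theta)$. If $y^0$ exceeds this number by more than $1$, then $y\ge1$ throughout the run. The only critical point is the origin.
\end{proof}

\section{Rates of convergence}\label{sec:rates}

\subsection{Piecewise affine and sharp problems}

We first recall the limit of schedules fixed in advance. Suppose that positive stepsizes $s_k$ bring the subgradient method from $w^0=0$ to the minimizer of $|w-a|$, for every $a\in\R$. Then $\sum_ks_k=\infty$. For all but countably many $a$ no iterate equals $a$, so that $|w^k-a|+|w^{k+1}-a|\ge s_k$. The errors are therefore not even summable.

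For \CMAP\ the difficulty is that the patience must be unbounded, while a linear rate allows only a bounded number of epochs per cut on average. Both requirements are met by
\begin{equation}\label{eq:ruler}
 m_j=\bar m+\max\{p\ge0:\ 2^p\text{ divides }j+1\},
\end{equation}
where $\bar m$ is any positive integer. A similar pattern underlies the universal restart strategy of \cite{luby}. The sequence \eqref{eq:ruler} satisfies Assumption~\ref{ass:patience}.

\begin{proposition}\label{prop:linear}
Let Assumptions~\ref{ass:coercive} and~\ref{ass:tame} hold, let $m_j$ be given by \eqref{eq:ruler}, and let $w^*$ be the critical point to which \CMAP\ converges. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Each set-valued map $D_i$ takes finitely many values.
\item[(b)] For some $c>0$, $f(w)\ge f(w^*)+c\|w-w^*\|$ near $w^*$.
\item[(c)] Near $w^*$ each $f_i$ is weakly convex, $D_i=\partial f_i$, and $f(w)\ge f(w^*)+c\dist(w,\{f\le f(w^*)\})$ for some $c>0$.
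\end{enumerate}
Then there are $C$ and $\varrho\in(0,1)$ such that $\|w^k-w^*\|\le C\varrho^k$ for all $k$.
\end{proposition}

Case (a) holds whenever the $f_i$ are piecewise affine with finitely many pieces and $D_i=\partial f_i$. It puts no condition on $w^*$. Examples are max-affine regression and the training of any one layer of a deep ReLU network, with absolute or hinge loss and an $\ell_1$ penalty. Case (b) requires no form of convexity. Case (c) is the type of problem studied in \cite{ddmp,lzsl}.

\begin{proof}
We first show that there are $\mu>0$ and a closed ball $Q$ centred at $w^*$ such that, for all small $t>0$,
\begin{equation}\label{eq:sharp}
 \|g\|\ge\mu\quad\text{whenever }w\in Q,\ f(w)=f^*+t,\ g\in D^{\lambda t}(w).
\end{equation}
In case (a) there are only finitely many distinct sets $D^r(w)$, and they are compact. By \eqref{eq:kl}, those that occur in \eqref{eq:sharp} do not contain $0$, so \eqref{eq:sharp} holds. Case (b) follows from the last statement of Proposition~\ref{prop:kl}. In case (c), take $w'$ with $f(w')\le f^*$ and $\|w-w'\|\le t/c$. If $\|z-w\|\le\lambda t$ and $g_i\in\partial f_i(z)$, weak convexity gives $g_i^T(z-w')\ge f_i(z)-f_i(w')-O(t^2)$. Thus
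\[
 g_i^T(w-w')\ge f_i(w)-f_i(w')-2G_i\lambda t-O(t^2).
\]
Taking convex combinations and adding over $i$, we get $g^T(w-w')\ge t/2$ for small $t$. Hence $\|g\|\ge c/2$.

Choose an integer $N_*\ge1$ with $C_1N_*^{-\beta/2}<\mu$. Let $l$ be a late stage with $m_l\ge N_*$. Lemma~\ref{lem:plateau} with $N=N_*$ contradicts \eqref{eq:sharp} at $w=y_l$, unless
\[
 f(y_l)-f^*<GN_*\zeta_l/\lambda\le8G^2m_l\zeta_l\le2e_l .
\]
By \eqref{eq:tail} it follows that $H_{l+1}\le3e_l$. Among any $p=2^{N_*}$ consecutive stages there is one with $m_l\ge N_*$. Since $H_j$ and $e_j$ are nonincreasing, $H_j\le3e_{j-p}$ for all late $j$. By \eqref{eq:remaining} with $a=0$, the number of epochs of stage $j$ is
\[
 T_j+m_j+1=O\Big(m_j\sum_{s\ge-p}\theta^sm_{j+s}\Big).
\]

At most $J/2^r$ integers in $[1,J]$ are divisible by $2^r$, so $\sum_{j\le J}m_j^2=O(J)$. By the Cauchy--Schwarz inequality, $\sum_{p\le j\le J}m_jm_{j+s}=O(J+|s|)$, uniformly in $s\ge-p$. Hence the stages up to $J$ contain $O(J)$ epochs in total. In other words, there is $c'>0$ such that every late epoch $k$ belongs to a stage $j\ge c'k$. Then $\|w^{k+1}-w^k\|\le G\zeta_0\theta^{c'k}$, and summation gives the claim with $\varrho=\theta^{c'}$.
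\end{proof}

\subsection{Subanalytic problems}

In a polynomially bounded o-minimal structure, every definable function that is positive near $0^+$ is asymptotic to $ct^r$ for some $c>0$ and $r\in\R$ \cite{vdm}. The semialgebraic and the globally subanalytic structures are of this kind. The next result therefore applies to the networks described in Section~\ref{sec:background}, with all layers trained together.

\begin{proposition}\label{prop:poly}
Let Assumptions~\ref{ass:coercive} and~\ref{ass:tame} hold in a polynomially bounded structure, and let $m_j=\lceil\theta^{-\alpha j}\rceil$ with $0<\alpha<1/(3n+2)$. Then \CMAP\ converges to a critical point $w^*$, and $\|w^k-w^*\|=O(k^{-c})$ for some $c>0$.
\end{proposition}

\begin{proof}
Convergence follows from Proposition~\ref{prop:main}. The function $\psi$ is definable and integrable, so $\psi(t)=O(t^{-\vartheta})$ for some $\vartheta\in(0,1)$. Thus $\Phi(h)=O(h^{1-\vartheta})$.

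Let $t=f(y_j)-f^*$ in a late stage. Either $t<Gm_j\zeta_j/\lambda\le2e_j$, or \eqref{eq:kl} applies to the vector given by Lemma~\ref{lem:plateau} with $N=m_j$. In the second case $t=O(m_j^{-\beta/(2\vartheta)})$. Since $H_{j+1}\le t+e_j$ by \eqref{eq:tail}, the sequence $H_j$ tends to zero geometrically. By \eqref{eq:distance} there is $c'>0$ such that $\|w^k-w^*\|=O(\theta^{c'j})$ in stage $j$.

By \eqref{eq:remaining}, stage $j$ has $O(m_j/\zeta_j)=O(\theta^{-2j})$ epochs. Hence $k=O(\theta^{-2j})$ in stage $j$, and the claim holds with $c=c'/2$.
\end{proof}

\section{Conclusions and further research}\label{sec:conclusions}

The running loss is enough to control the stepsize of a mini-batch method on definable nonsmooth problems. Among the patience sequences of Assumption~\ref{ass:patience}, those that always lead to a critical point are exactly the unbounded ones. The guarantees are of the kind known for full-batch descent methods: convergence of the whole sequence, a polynomial rate on subanalytic problems, and a linear rate on piecewise affine and sharp ones.

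The results have limitations. The rates are asymptotic, and their constants depend on the problem and on the run. The exponent $\beta$ deteriorates with the dimension, and so does the exponent obtained in Proposition~\ref{prop:poly}. We do not claim that either is optimal. For components that are not regular, criticality with respect to the fields is weaker than Clarke criticality of $f$. Finally, Propositions~\ref{prop:linear} and~\ref{prop:poly} use different patience sequences. It would be interesting to obtain both rates with one rule, possibly by allowing the stepsize to increase as the extrapolation of \cite{cma} does, and to compare such rules numerically.

\end{document}
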